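# Near-Optimal Routing in Polylogarithmic Parallel Time by Multilevel Iterative Aggregation in Directed Networks with Bounded Marginal Delay Ratios

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A multilevel aggregation/disaggregation algorithm is proposed for the box-constrained dual of the optimal routing problem, and its acceleration effect is analyzed. The network is an arbitrary directed graph with $n$ nodes. Each marginal delay is assumed to vary by at most a factor $R$ and to have elasticity at most $p$, and the data are polynomially bounded. After $Rp^2\varepsilon^{-1}$ iterations, up to logarithmic factors, every active route of every origin–destination pair is within a factor $1+\varepsilon$ of a shortest path. (Routes may revisit a node if the network has cycles.) An iteration takes parallel time $O(\log^2 n)$, so the problem is in the class NC when $R$, $p$, and $1/\varepsilon$ are polylogarithmic and the marginal delays can be evaluated efficiently. The work is nearly linear if, in addition, the network is a shallow hierarchy of clusters with few gates. The algorithm also converges when all levels run asynchronously with bounded delays.**

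## I. Introduction

A routing in a data network is optimal when all traffic travels on paths that are shortest with respect to the marginal delays which the routing itself creates [2]. The same condition, with travel times in place of marginal delays, defines a Wardrop equilibrium. We call a routing an *$\varepsilon$-equilibrium* if every route that carries flow is at most $1+\varepsilon$ times as long as a shortest path between its ends [3].

Tsai, Huang, Antonio, and Tsai [1] combined gradient projection (GP) with iterative aggregation and disaggregation (IAD). They proved asynchronous convergence, observed a speedup on a network of weakly connected clusters, and left the analysis of the acceleration open. The model for their work was the multigrid method, whose iteration count does not grow with the problem size. Can aggregation do something comparable for routing?

The bounds known to us for directed networks do grow with the size. Asynchronous GP converges linearly, with constants that depend on the instance [4]. The complexity bound for GP in [5] and the parallel and distributed flow algorithms of [6], [7] depend polynomially on the number of links in a path. This dependence has been reduced to a subpolynomial factor, but only for undirected networks [8].

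Moreover, these flow algorithms, like the sequential schemes [9], [10], approximate an overall cost or throughput. An approximation of the total cost says little about the routes of an origin–destination (OD) pair with a small share of the traffic. The fast convergence results of [11] likewise allow part of the traffic to violate the equilibrium condition.

Here we show that multilevel aggregation removes both limitations when marginal delays vary within a bounded ratio. Let $R$ bound this ratio on each link, let $p\ge\max\{1,\ln R\}$ bound the elasticities, and let $U$ bound the data. Our main result, Theorem 6, is that an $\varepsilon$-equilibrium of any directed network is computed deterministically in

$$O\!\left(\frac{Rp^2}{\varepsilon}\,\log^4\frac{nUp}{\varepsilon}\right)$$

iterations, each of parallel time $O(\log^2 n)$. We know of no earlier polylogarithmic-time algorithm for this problem on directed networks with long paths, even for constant $R$, $p$, and $\varepsilon$.

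The idea is to view a long route as two aggregate links joined at a gate, and to repeat this on $O(\log n)$ levels. Each aggregate link divides its traffic among its options according to their *relative* lengths. A small relative change in all link prices then causes only a small relative change in the flow of *every* link. The amplification depends on the number of levels, not on the number of links in a route, and so a large stepsize is safe.

Three restrictions should be noted. First, the time grows linearly with $R$, so hard capacities, which [6]–[10] allow, are covered only as described in Section VII. Second, the algorithm is a new IAD method and not the one coded in [1]. Third, in a network with cycles a route may revisit a node.

Section II states the box-constrained problem and the computation model. Section III describes the algorithm, and Section IV gives its convergence rate. Section V turns prices into a routing. Section VI constructs the hierarchy and states the main theorem. Section VII discusses the assumptions, and Section VIII concludes. The theorems are proved in the Appendix.

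## II. Box-Constrained Problem and Computation Model

### A. The Problem in Link Prices

The network has $m$ links and a set $W$ of OD pairs with demands $r_w>0$. A flow $F$ on link $e$ costs $D_e(F)=\int_0^F d_e$, where the marginal delay $d_e$ is continuous and nondecreasing on $[0,\infty)$. We assume the following, with $p\ge\max\{1,\ln R\}$ and $U\ge2$.

*Bounded Ratio (A1):* $d_e(F)\le R\,d_e(0)$ for all $F$.

*Bounded Elasticity (A2):* $d_e(\theta F)\le\theta^p d_e(F)$ for all $\theta\ge1$.

*Bounded Data (A3):* $1\le d_e\le U$, each $d_e$ is $U$-Lipschitz, and $\sum_w r_w\le U$.

For example, take the queueing cost $F/(\kappa-F)$ and continue it linearly beyond utilization $\nu<1$. Then (A1) and (A2) hold with $R=(1-\nu)^{-2}$ and $p=2/(1-\nu)$.

Section III specifies a number $\bar F$ that no link flow can exceed. We replace $d_e(F)$ by $d_e(\min\{F,\bar F\})$, which preserves (A1)–(A3). Let $D_e^*(\pi)=\max_{S\ge0}\{\pi S-D_e(S)\}$. The box-constrained problem for the link prices $\ell$ is

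$$\min\ J(\ell)=\sum_e D_e^*(\ell_e)-\Phi(\ell)\qquad\text{s.t. } d_e(0)\le\ell_e\le d_e(\bar F).\tag{BP}$$

If $\Phi(\ell)$ is the demand-weighted sum of the shortest path lengths, then (BP) is the dual of the routing problem. We shall use a smooth concave substitute for this sum. Writing $F(\ell)=\nabla\Phi(\ell)$, we measure the error of $\ell$ on its worst link:

$$\operatorname{res}(\ell)=\max_e\left|\ln\frac{d_e(F_e(\ell))}{\ell_e}\right|.$$

### B. The Distributed Computation Model

We use partial asynchrony, as in [1], [12]. Time is discrete, and an update at time $t$ changes the stored values at time $t+1$. There is an integer $B\ge1$ with two properties.

*(P1):* Every processor updates at least once in any $B$ consecutive times.

*(P2):* A value read from another processor at time $t$ was stored there at some time in $[t-B,t]$. A processor knows its own values.

Thus $B$ includes the time that messages spend in transit.

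## III. Multilevel Aggregation/Disaggregation

### A. Aggregation Schemes

Links have level $0$. An *aggregate link* $i$ has a level in $\{1,\dots,L\}$, a start node, an end node, and between $1$ and $N$ *options*, where $N\ge3$. An option is a sequence of links or aggregate links of lower level, called its *members*, which leads from the start of $i$ to its end.

The only *route* of a link is the link itself. A route of an aggregate link is obtained by choosing an option and concatenating one route of each member. Each OD pair $w$ is identified with one aggregate link, and we put $r_i=0$ for the other aggregate links. Let $H$ bound the number of links on a route, counted with multiplicity, and put $\bar F=HU+1$.

A scheme is *complete* if every simple path of every OD pair is one of its routes. The formulation of [1], with prescribed path sets, is the case $L=1$.

Fix $q\ge1$ and $\eta\in(0,1]$. Define lengths from the bottom up by $a_e=\ell_e$ and

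$$z_o=\sum_{j\in o}a_j,\qquad a_i=\Big(\sum_{o\text{ of }i}z_o^{-q}\Big)^{-1/q},\tag{1}$$

and let

$$\Phi(\ell)=\sum_w r_wa_w(\ell)+\eta\sum_e\ell_e .$$

The power mean in (1) is concave and nondecreasing, so all $a_i$, all $z_o$, and $\Phi$ are concave and nondecreasing in $\ell>0$. Also $a_i\le z_o$ for every option. Hence $a_i$ is at most the length of any route of $i$.

A *chain* starts at an OD pair, selects one of its options, then one member of that option, and continues in this way until it reaches a link. Since $\partial a_i/\partial z_o=(a_i/z_o)^{q+1}$, we have

$$F_e(\ell)=\eta+\sum_{\text{chains ending at }e}\ r_w\prod_{(i,o)\text{ on the chain}}\Big(\frac{a_i}{z_o}\Big)^{q+1}.\tag{2}$$

For each $i$, the numbers $(a_i/z_o)^q$ sum to one. The factors in (2) therefore sum to at most one over the options of $i$, and $\eta\le F_e(\ell)\le\bar F$.

### B. The Algorithm

There is a processor for each link and each aggregate link. An update of aggregate link $i$ consists of two steps.

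*a) Restriction:* Read the lengths of the members of its options and evaluate (1).

*b) Prolongation:* Let $f_i$ be $r_i$ plus the shares currently passed to $i$ from above. Pass the share $f_i(a_i/z_o)^{q+1}$ to each member of each option $o$.

An update of link $e$ consists of one step.

*c) Descent Update:* Let $\tilde F_e$ be $\eta$ plus the shares currently passed to $e$. Set

$$\ell_e\leftarrow\ell_e^{\,1-\alpha}\,d_e(\tilde F_e)^{\alpha},\tag{3}$$

where $0<\alpha<1$.

The initial prices are arbitrary in the box, and the other stored values are arbitrary positive numbers. Update (3) keeps the prices in the box.

In the *synchronous version*, an iteration performs a) from the bottom up, b) from the top down, and then c) on all links. In that case $\tilde F=F(\ell)$, and we put $\tau=1$.

In the *asynchronous version* we put $\tau=4LB$. Tracing an estimate $\tilde F_e$ back to the prices involves at most $2L$ readings, and each goes back at most $2B$ time units. For $t\ge\tau$, the estimate at time $t$ thus depends only on prices from the times $[t-\tau,t]$.

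## IV. The Convergence Rate

### A. Two Lemmas

Given price vectors $0<\ell^-\le\ell^+$, define $F^+$ by (2) with every $a_i$ evaluated at $\ell^+$ and every $z_o$ at $\ell^-$. Define $F^-$ in the opposite way. Put

$$\delta_e=\frac{\ell_e^+}{\ell_e^-}-1,\qquad\rho_e=\ln\frac{F_e^+}{F_e^-},\qquad K=3(q+1)L .$$

*Lemma 1:*

a) $F(\ell)\in[F^-,F^+]$ for all $\ell\in[\ell^-,\ell^+]$. If $t\ge\tau$ and all prices from the times $[t-\tau,t]$ lie in $[\ell^-,\ell^+]$, then every estimate $\tilde F_e$ at time $t$ lies in $[F_e^-,F_e^+]$.

b) $\max_e\rho_e\le K\max_e\delta_e$.

c) If $K\max_e\delta_e\le1$, then, with $\mu_e=\ell_e^-F_e(\ell^-)$,

$$\sum_e\mu_e\rho_e^2\le K^2\sum_e\mu_e\delta_e^2 .$$

*Proof:* a) An estimate has the form (2), except that its factors may come from different times. By monotonicity, each length $a_i$ or $z_o$ entering it lies between its values at $\ell^-$ and $\ell^+$. The same is true of the exact lengths at $\ell$.

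For b) and c), evaluate all lengths at $\ell^-$ and draw a random chain as follows. Start at OD pair $w$ with weight $r_wa_w$, or directly at link $e$ with weight $\eta\ell_e^-$. At aggregate link $i$, select option $o$ with probability $(a_i/z_o)^q$, and then its member $j$ with probability $a_j/z_o$.

The product telescopes, so the weight of a chain is $\ell_e^-$ times its term in (2). Thus the chain ends at $e$ with probability proportional to $\mu_e$. In the same way, a chain now at $i$ ends at $e$ with probability $\ell_e^-\partial_ea_i/a_i$.

Let $\delta$ be the value of $\delta_e$ at the end of the chain. Concavity of $a_i$, and likewise of $z_o$, gives

$$\frac{a_i(\ell^+)}{a_i(\ell^-)}\le1+E[\delta\mid\text{at }i],\qquad\frac{z_o(\ell^+)}{z_o(\ell^-)}\le1+E[\delta\mid\text{at }o].\tag{4}$$

Let $A$ be $q+1$ times the sum of $E[\delta\mid\text{at }i]$ over the aggregate links on the chain. Define $Z$ in the same way from the options on the chain. Each sum has at most $L$ terms. The $j$th term, taken as zero if the chain is shorter, is bounded by the conditional expectation of $\delta$ given an initial part of the chain. Hence

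$$0\le A,Z\le\tfrac13K\max_e\delta_e,\qquad\|A\|_2,\ \|Z\|_2\le\tfrac13K\|\delta\|_2,$$

where $\|\cdot\|_2$ is the root mean square. By (4),

$$\frac{F_e^+}{F_e(\ell^-)}\le E[\exp A\mid\text{end}=e],\qquad\frac{F_e^-}{F_e(\ell^-)}\ge E[\exp(-Z)\mid\text{end}=e].$$

This proves b). Under the hypothesis of c) we have $\exp A\le1+2A$. Jensen's inequality then gives $\rho_e\le E[2A+Z\mid\text{end}=e]$. A second use of it gives $\|\rho\|_2\le\|2A+Z\|_2\le K\|\delta\|_2$. Q.E.D.

Next consider one update, omitting the index $e$. For a price $\ell$ and an estimate $F>0$, put

$$y=\ln\frac{d(F)}{\ell},\qquad\ell'=\ell\exp(\alpha y),\qquad h(\pi)=F(\pi-\ell)-D^*(\pi)+D^*(\ell).$$

By (A1), $|y|\le\ln R\le p$. We call $P=h(\ell')$ the *gain* of the update. The function $h$ is concave and vanishes at $\ell$. It is largest at $d(F)$, where its value is

$$G(\ell,F)=D(F)+D^*(\ell)-\ell F .$$

*Lemma 2:* If $\alpha p\le1/2$, then

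a) $P\ge\alpha\ell Fy^2/(8p)$;

b) $G(\ell,F)\le(2/\alpha)\max\{1,\exp y\}\,P$.

*Proof:* Assume $y\ne0$. Since $\alpha|y|\le1/2$, we have $|\ell'-\ell|\ge\alpha\ell|y|/2$.

a) For almost every $\pi$ between $\ell$ and $\ell'$, we have $h'(\pi)=F-S$, where $d(S)=\pi$. The number $\ln(d(F)/\pi)$ has the sign of $y$ and magnitude at least $|y|/2$. By (A2), $\ln(F/S)$ has the same sign and magnitude at least $|y|/(2p)$. Therefore $|F-S|\ge F|y|/(4p)$. Integration gives a).

b) Concavity gives $P\ge G(\ell,F)\,|\ell'-\ell|/|d(F)-\ell|$. Also $|d(F)-\ell|\le\ell|y|\max\{1,\exp y\}$. Q.E.D.

### B. The Convergence Result

*Theorem 3:* There are absolute constants $c,C>0$ with the following property. Assume (A1)–(A3), take any aggregation scheme, and let $\alpha=c/(Kp\tau)$. In either version of the algorithm, $\ell(t)$ converges to a solution of (BP). For every $\xi\in(0,1]$, we have $\operatorname{res}(\ell(t))\le\xi$ whenever

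$$t\ge CKp\tau^2\Big(R\ln\Lambda+\ln\frac1\xi\Big),\qquad\Lambda=\frac{2mHUKp\tau}{\eta}.$$

The factor $R$ multiplies only the transient. The final rate depends on $R$ only through the requirement $p\ge\ln R$.

Several ingredients come from earlier work.

- The nested means (1) are the nested constant-elasticity functions of economics [13]. Smoothing the choice of a route goes back to [14], and [15] uses a power law.
- Kumabe and Yoshida [16] choose a midpoint randomly and recursively to obtain a nearly shortest path that is stable in a weighted $\ell_1$ sense. This is the closest predecessor of our hierarchy.
- Update (3) is a form of tâtonnement. Its reading as a descent method with linear convergence appears in [17], and an asynchronous analysis appears in [18].
- Charging outdated information to recent steps is the method of [12], also used in [1].

What we add is Lemma 1, which controls the relative error of each link flow even when every level uses outdated values, together with the resulting rate and its consequences for routing.

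## V. Optimal Routing

### A. From Prices to Routing Tables

A *routing* distributes each demand $r_w$ over the routes of $w$. Let $X_e$ be the resulting link flows and $D(X)=\sum_eD_e(X_e)$ the cost. The routing is an *$\varepsilon$-equilibrium of the scheme* if, under the lengths $d_e(X_e)$, each active route is at most $1+\varepsilon$ times as long as any route of the same OD pair. For a complete scheme this is the notion of Section I.

An $\varepsilon$-equilibrium also has nearly optimal cost. Let $X'$ come from any other routing on the scheme. Then $\sum_ed_e(X_e)X'_e\ge(1-\varepsilon)\sum_ed_e(X_e)X_e$. By (A2), $X_ed_e(X_e)\le(p+1)D_e(X_e)$. Convexity therefore gives

$$D(X')\ge\big(1-(p+1)\varepsilon\big)D(X).\tag{5}$$

For $\varepsilon\in(0,1]$, choose

$$\eta=\frac{\varepsilon}{32U},\qquad\beta=\frac{\varepsilon}{48pL},\qquad q=\left\lceil\frac1\beta\ln\frac{NLHU^2}{\eta\beta}\right\rceil.\tag{6}$$

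Given prices $\ell$, compute the lengths (1). At each aggregate link, keep every option with $z_o\le a_i\exp\beta$ and discard every option with $z_o>a_i\exp(2\beta)$. Options in between may be treated either way. Split the traffic among the kept options in proportion to $z_o^{-(q+1)}$.

These split fractions are the routing tables. They define a routing $x(\ell)$, whose link flows are found by one sweep from the top down.

### B. The Acceleration Effect

*Theorem 4:* Assume (A1)–(A3), take any aggregation scheme, and use (6) with the stepsize of Theorem 3. Then $x(\ell(t))$ is an $\varepsilon$-equilibrium of the scheme for all

$$t\ge\frac{C\tau^2Rp^2}{\varepsilon}\,L^2(\lambda+\ln N)\,\lambda,\qquad\lambda=\ln\frac{2mLHUp\tau\ln N}{\varepsilon},$$

where $C$ is an absolute constant.

The benefit of aggregation is visible in the term $\ln N$. Suppose that all paths of up to $h$ links are to be available. Allow as an option every sequence of at most $b=\lceil h^{1/L}\rceil$ members from the level below, with one aggregate link per node pair and level. Then $\ln N=O(b\ln n)$.

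Up to logarithms and powers of $L$, the bound is thus proportional to $h$ for the path formulation, to $\sqrt h$ for two levels, and to $h^{1/L}$ for $L$ levels. The next section takes $b=2$, for which an iteration is also cheap.

## VI. Aggregation Through Gates

We now assume that there are no parallel links and that each OD pair is joined by a path. In a rooted forest on the nodes, write $u\sim v$ if one of the two nodes is an ancestor of the other. We call it a *gate forest* if $u\sim v$ for every link $(u,v)$. Its height $g$ is the largest number of nodes on a branch.

Arranging all nodes in a single branch gives a gate forest with $g=n$ for any network. A hierarchical network has a much lower one. Place the gates of the trunk lines between the top clusters on one branch, and hang the forests for the rest of each cluster below them. Suppose there are $k$ levels of clustering, with at most $\gamma$ such gates per division and at most $\gamma$ nodes per bottom cluster. Then $g\le(k+1)\gamma$.

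Let $L=2\lceil\log_2n\rceil+1$, and let $(u,v)_0$ be the link from $u$ to $v$, if there is one. For $1\le j<L$, introduce an aggregate link $(u,v)_j$ for all distinct $u\sim v$. For $j=L$, introduce one for each OD pair. The options of $(u,v)_j$ are

$$\big((u,v)_{j-1}\big)\qquad\text{and}\qquad\big((u,x)_{j-1},\,(x,v)_{j-1}\big)\quad\text{for }u\sim x\sim v,$$

whenever the members exist. Aggregate links without options are omitted. Here $N\le\max\{n,3\}$ and $H\le2^L=O(n^2)$.

*Lemma 5:* This scheme is complete and has $O(ng^2\log n+|W|g)$ options.

*Proof:* A node of least depth on a path is an ancestor of all nodes of the path. Indeed, a link can leave its subtree only for a node of smaller depth. Call this node the *top* of the path.

We claim that a simple path from $u$ to $v$ with at most $2^j$ links, whose top is an end node, is a route of $(u,v)_{2j}$. This is clear for $j=0$. For $j\ge1$, assume by symmetry that the top is $v$. Cut the path at its midpoint $x$, and cut the first half at its own top $s$.

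Each of the pieces $u\to s$, $s\to x$, and $x\to v$ has at most $2^{j-1}$ links and has its top at an end. By induction, the nonempty pieces are routes at level $2j-2$. Since $v$ is an ancestor of $s$, the last two pieces combine at level $2j-1$. The first piece is added at level $2j$. Empty pieces are handled by the one-member options. This proves the claim.

Cutting an arbitrary simple path of an OD pair at its top now shows that it is a route at level $L$.

Three pairwise related nodes lie on one branch, so there are $O(ng^2)$ such triples. For an unrelated OD pair, $x$ must be a common ancestor, which leaves at most $g$ choices. Q.E.D.

We count an arithmetic operation, a power, or an evaluation of $d_e$ as one operation.

*Theorem 6:* Consider a directed network as above that satisfies (A1)–(A3), with a given gate forest of height $g$ (one may always take $g=n$). Let $\varepsilon\in(0,1]$ and $\lambda_0=\ln(nUp/\varepsilon)$.

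a) The synchronous algorithm produces the routing tables and link flows of an $\varepsilon$-equilibrium in $O(Rp^2\lambda_0^4/\varepsilon)$ iterations. Each iteration takes $O(ng^2\log n+|W|g)$ operations and parallel time $O(\log^2n)$.

b) Under (P1) and (P2), from any initial state, $x(\ell(t))$ is an $\varepsilon$-equilibrium for all $t$ beyond $O\big(B^2Rp^2(\lambda_0+\ln B)^6/\varepsilon\big)$.

c) Suppose that $R$, $p$, $1/\varepsilon$, and $\ln U$ are bounded by a fixed power of $\log n$. Suppose also that each $d_e$ can be evaluated to $b$ significant bits in time polynomial in $b$ and $\log n$. Then an $\varepsilon$-equilibrium can be computed in NC, that is, deterministically in polylogarithmic time with polynomially many processors.

In an acyclic network all routes are simple paths. Otherwise an active route may contain loops, which make up at most a fraction $\varepsilon$ of its length. Deleting them preserves the cost bound (5), but we do not claim that it preserves the equilibrium condition.

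## VII. Scope of the Results

### A. Unbounded Marginal Delays

An unbounded marginal delay can be capped. If no link reaches its cap in the computed routing, the routing is also an $\varepsilon$-equilibrium for the original delays. This can be checked afterwards. We do not claim that it follows from the exact optimum lying below the caps.

It is guaranteed in the following case. Suppose that each OD pair has a route whose length can never exceed $\Pi$. An example is a private overflow option representing rejected traffic [2]. Cap all marginal delays at $3\Pi$. In an $\varepsilon$-equilibrium every active route has length at most $2\Pi$, so no link carrying flow is at its cap.

Suppose further that the links inside the clusters have ratio at most $R_0$, while the trunk lines have unbounded marginal delays of at least $d_0$. Then

$$R\le\max\{R_0,\,3\Pi/d_0\}$$

at every load. This is small when the delay of a trunk line is comparable to $\Pi$, which is in line with the role of weak connections observed in [1].

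### B. Two Lower Bounds

A method that adds one shortest path per OD pair in each iteration cannot match Theorem 6. Join a single pair with demand $k$ by $k$ disjoint two-link paths, with $d_e(F)=\min\{1+F,3\}$. An unused path would have length $2$, while some active path would have length above $4$. Hence even a $1$-equilibrium uses all $k$ paths, and such a method needs $\Omega(n)$ iterations.

The dependence on $U$ in Theorem 4 cannot be removed either, unless $\mathrm P=\mathrm{NC}$. The proof uses the familiar device of geometrically decreasing scales.

*Proposition 7:* If $U$ may be exponentially large, finding a $1$-equilibrium is P-hard. This holds with $R=20$, $p=5$, and two prescribed paths per OD pair.

*Proof:* Evaluating a circuit of NOR gates with at most two inputs is P-complete [19]; a gate without inputs is true. Number the gates $1,\dots,s$ in topological order. Let $M\ge100s$ be the least such power of two, and put $b_i=M^{s-i+1}$.

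Gate $i$ becomes an OD pair with demand $r_i=2^{-i}$. A wire from gate $j$ to gate $i$ becomes a link with

$$d(F)=b_i\min\{20,\max\{1,(2F/r_j)^5\}\}.$$

The *false* path of pair $i$ is a private link of length $7b_i$. Its *true* path traverses the links of all wires entering or leaving gate $i$, joined by private links of length $1$. The outgoing wires and the private links contribute less than $b_i$ to its length.

Suppose all earlier pairs use only their correct paths. The link of a wire from $j$ to $i$ then has length $20b_i$ if gate $j$ is true. If gate $j$ is false, it carries at most $r_i\le r_j/2$ and has length $b_i$.

Thus the true path of $i$ is shorter than $3b_i$ if no input is true, and has length at least $20b_i$ otherwise. In a $1$-equilibrium, pair $i$ uses only its correct path. Induction completes the proof. Q.E.D.

## VIII. Conclusions

For marginal delays of bounded ratio and elasticity, and polynomially bounded data, multilevel aggregation makes the iteration count for routing polylogarithmic in the size of any directed network. The guarantee covers every active route, and it survives bounded asynchrony at all levels. A small number of gates makes the iterations cheap, but is not needed for fast convergence.

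Two questions remain. One is whether the same guarantee can be obtained with loop-free routes. The other is whether the work on general sparse networks can be reduced to about $mn$ without increasing the parallel time.

## Appendix

*Proof of Theorem 3:* Take $c\le1/4$. The letter $C$ denotes absolute constants, which do not depend on $c$ until $c$ is fixed in Step 2.

*Step 1: Movement in one epoch.* Epoch $k$ consists of the times $k\tau\le t<(k+1)\tau$. Every link updates in every epoch. Let $P_k\ge0$ be the total gain of the updates in epoch $k\ge1$. Put

$$Q_k=P_{k-1}+P_k,\qquad\Delta_k=J(\ell(k\tau))-\min J .$$

Fix $k\ge2$. Let $[\ell^-,\ell^+]$ be the smallest interval that contains $\ell(t)$ for $(k-1)\tau\le t\le(k+1)\tau$. Let $\sigma_e$ be the sum of $\alpha|y|$ over the updates of link $e$ in epochs $k-1$ and $k$. Then $\sigma_e\le2\tau\alpha p=2c/K$, so $\delta_e\le2\sigma_e\le1/K$.

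By Lemma 1, the estimates of epoch $k$ and all gradients on this interval lie in $[F^-,F^+]$, and $\rho_e\le1$. The same argument applies to epoch $k-1$ and its own interval, which also contains $\ell(k\tau)$. Hence, in each update of $e$ in these two epochs, $\ell_e\tilde F_e$ is within a constant factor of $\mu_e=\ell_e^-F_e(\ell^-)$.

Lemma 2a) now gives

$$\sum_e\mu_e\sum_{\text{updates of }e}y^2\le\frac{Cp}{\alpha}\,Q_k .\tag{7}$$

A link makes at most $2\tau$ updates in the two epochs. By the Cauchy–Schwarz inequality and Lemma 1c),

$$\sum_e\mu_e\sigma_e^2\le C\alpha p\tau\,Q_k=\frac{Cc}{K}\,Q_k,\qquad\sum_e\mu_e\rho_e^2\le CcK\,Q_k .\tag{8}$$

*Step 2: Descent.* By the mean value theorem, the change of $\Phi$ in one time unit is the inner product of the price change with a gradient taken in $[\ell^-,\ell^+]$. This gradient differs from the estimate at link $e$ by at most

$$F_e^+-F_e^-\le CF_e(\ell^-)\rho_e .$$

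During the epoch, $\ell_e$ moves by at most $C\ell_e^-\sigma_e$ in total. Therefore, by (8),

$$\Delta_{k+1}\le\Delta_k-P_k+C\sum_e\mu_e\rho_e\sigma_e\le\Delta_k-P_k+Cc\,Q_k .$$

Fix $c$ so that the last coefficient is at most $1/4$. Then $V_k=\Delta_k+P_{k-1}/2$ satisfies

$$0\le V_{k+1}\le V_k-Q_k/4 .\tag{9}$$

*Step 3: The gain bounds the gap.* Write $\ell=\ell(k\tau)$ and $F=F(\ell)$, and let $\ell^*$ solve (BP). Concavity of $\Phi$ gives

$$\Delta_k\le\sum_e\big[F_e(\ell_e^*-\ell_e)-D_e^*(\ell_e^*)+D_e^*(\ell_e)\big]\le\sum_eG_e(\ell_e,F_e).$$

Let $\tilde F_e$ and $y_e$ belong to the first update of $e$ in epoch $k$. At that update the price is still $\ell_e$. Put

$$M_k=\max\{1,\ \max_ed_e(F_e^+)/\ell_e\}\le R .$$

For $S\in[F_e^-,F_e^+]$, (A2) gives $|\ln(d_e(S)/\ell_e)|\le|y_e|+p\rho_e$. Consequently

$$|\partial_SG_e(\ell_e,S)|=|d_e(S)-\ell_e|\le M_k\ell_e(|y_e|+p\rho_e).$$

Integrating from $\tilde F_e$ to $F_e$, and using $\rho|y|\le y^2/p+p\rho^2$, we obtain

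$$G_e(\ell_e,F_e)\le G_e(\ell_e,\tilde F_e)+CM_k\mu_e\big(y_e^2/p+p\rho_e^2\big).$$

Sum over $e$, and apply Lemma 2b), (7), (8), and $pK\le1/\alpha$. The result is $V_k\le CM_kQ_k/\alpha$. With (9), this gives

$$V_{k+1}\le\Big(1-\frac{\alpha}{CM_k}\Big)V_k .\tag{10}$$

The slopes of $J$ are at most $\bar F$ in magnitude, and the sides of the box are at most $U$. In epoch $1$ the estimates are at most $3\bar F$, and each price moves by at most $U$. Hence $V_2\le3mU\bar F$.

*Step 4: The worst link.* Let $\bar y_k$ be the largest $|y|$ in epochs $k-1$ and $k$. Since $\mu_e\ge\eta$, inequalities (7) and (9) give

$$\bar y_k^2\le\frac{Cp}{\alpha\eta}\,V_k .\tag{11}$$

Also $\sigma_e\le2\tau\alpha\bar y_k\le\bar y_k$. By Lemma 1b), $p\rho_e\le4pK\tau\alpha\bar y_k\le\bar y_k$. Thus, for every $t$ in epoch $k$ and every $S\in[F_e^-,F_e^+]$,

$$\left|\ln\frac{d_e(S)}{\ell_e(t)}\right|\le|y_e|+p\rho_e+\sigma_e\le3\bar y_k .$$

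In particular, both $\operatorname{res}(\ell(t))$ and $\ln M_k$ are at most $3\bar y_k$.

Use (10) first with $M_k\le R$. After $O(R\alpha^{-1}\ln\Lambda)$ epochs, the right-hand side of (11) is permanently below $1/9$. From then on $M_k\le3$, and $O(\alpha^{-1}\ln(1/\xi))$ further epochs make the residual permanently at most $\xi$. Multiplying by $\tau$ gives the stated time.

Finally, $\sum_k\bar y_k<\infty$, so $\ell(t)$ converges. Its limit solves (BP) because $\Delta_k\to0$. Q.E.D.

*Proof of Theorem 4:* By (6), $K=O(pL^2(\lambda+\ln N)/\varepsilon)$ and $\ln\Lambda=O(\lambda)$. By Theorem 3, it suffices to consider prices $\ell$ with $\operatorname{res}(\ell)\le\varepsilon/16$. Let $F=F(\ell)$, and let $X$ be the link flows of $x(\ell)$.

At any aggregate link, the sum of $(a_i/z_o)^q$ over the discarded options is at most

$$N\exp(-q\beta)\le\zeta:=\frac{\eta\beta}{LHU^2}\le\frac\beta2 .$$

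In particular, some option is kept. The sum of $(a_i/z_o)^{q+1}$ over the kept options lies between $(1-\zeta)\exp(-2\beta)\ge\exp(-3\beta)$ and $1$. So the split fraction of a kept option is between $1$ and $\exp(3\beta)$ times its factor in (2).

Now $X_e$ is the sum, over the chains ending at $e$, of $r_w$ times the product of the split fractions. In the random chain of Lemma 1, a discarded option occurs with probability at most $L\zeta$. Chains containing one therefore contribute to $F_e$ at most

$$L\zeta\sum_wr_wa_w/\ell_e\le L\zeta HU^2\le\eta .$$

It follows that

$$F_e-2\eta\le X_e\le\exp(3\beta L)\,F_e .$$

The upper bound and (A2) give $d_e(X_e)\le\exp(\varepsilon/16)\,d_e(F_e)$. The lower bound and (A3) give $d_e(F_e)\le d_e(X_e)+2\eta U\le\exp(\varepsilon/16)\,d_e(X_e)$. Hence

$$\left|\ln\frac{d_e(X_e)}{\ell_e}\right|\le\frac\varepsilon8\qquad\text{for every link }e.\tag{12}$$

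By induction on the level $j$ of $i$, a route of $i$ that uses only kept options has $\ell$-length at most $a_i\exp(2\beta j)$. On the other hand, every route of $i$ has $\ell$-length at least $a_i$. By (12), under the lengths $d_e(X_e)$ an active route exceeds any route of the same pair by a factor of at most

$$\exp(\varepsilon/4+\varepsilon/24)\le1+\varepsilon/2 .$$

Q.E.D.

*Proof of Theorem 6:* Apply Theorem 4 to the scheme of Lemma 5. For $\tau=1$, the quantities $L$, $\ln N$, and $\lambda$ are $O(\lambda_0)$. An iteration uses a constant number of operations per option and per link. It consists of $O(L)$ stages, each made of sums of polynomially many terms. The same bounds cover the construction of the scheme and of the final tables. This proves a), and taking $\tau=4LB$ proves b).

For c) it remains to control rounding. Apply Lemma 1b) to short segments. It shows that $\ln F$ is $K$-Lipschitz as a function of $\ln\ell$ in the maximum norm. One synchronous iteration is therefore Lipschitz in $\ln\ell$ with constant $1-\alpha+\alpha pK\le2$, and the residual is Lipschitz with constant $1+pK$.

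The iteration uses only sums, products, and powers of positive numbers, together with evaluations of $d_e$. With $b$ significant bits and clipping to the box, it perturbs $\ln\ell$ by at most $2^{-b}$ times a polynomial in $n$, $K$, and $p$.

Run enough iterations, say $T$, for the exact residual to be at most $\varepsilon/32$. Then $b=O(T)$ bits keep the computed residual below $\varepsilon/16$. The gap between the two thresholds for keeping an option absorbs the rounding in that test. The gap between $1+\varepsilon/2$ and $1+\varepsilon$ absorbs the rounding of the split fractions.

Under the hypotheses of c), $T$ is polylogarithmic in $n$, and so is the time for each operation on $b$-bit numbers. Q.E.D.
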